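# Limits of Ranking-Based Random Feature Pruning: A Threshold at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are often pruned by ranking them and keeping a prefix of the ranking. This paper studies how well any ranking can perform in the worst case. We ask that, for all $k$ at once, the first $\lfloor ck\rfloor$ features have excess risk within a factor $C$ of that of the best $k$ features. The risk is assumed to have condition number at most $\kappa$, meaning that it lies between two quadratics of ratio $\kappa$ around its minimizer.

When $c$ is below the golden ratio, the best possible factor is $\Theta(\kappa)$, and sorting the trained weights by Euclidean norm attains it. At the golden ratio the best factor drops to $\Theta(\kappa^{2/3})$, whereas weight sorting stays at $\Theta(\kappa)$ for every fixed $c$. For $c=4-\varepsilon\in[1,4)$, the optimal exponent of $\kappa$ is of order $\varepsilon/\ln(4/\varepsilon)$. All lower bounds hold for squared-loss classification with any fixed number of classes. The improved rankings are built from best subsets and are not claimed to be efficiently computable.

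## 1. Introduction

Weighted sums of random kitchen sinks (W-RKS) [2] sample many features without looking at the data and then train a linear readout. Many of the features can be removed afterwards, but searching over all subsets is expensive.

Omidi, Seyfe and Valaee [1] avoid this search for multi-class problems. They start from the families $\mathcal F_k$ of predictors that use any $k$ features. They replace these by the families $\mathcal G_k$ that use the $k$ features with the largest trained weight norms, and their SEED-MAX algorithm selects one $\mathcal G_k$. Backward elimination, as in Detach-ROCKET [3], also produces a prefix of a ranking. The analysis in [1] takes place inside the sequence $\{\mathcal G_k\}$, so it does not measure the loss in passing from $\mathcal F_k$ to $\mathcal G_k$.

Cover and Van Campenhout [4] showed that best subsets of different sizes need not be nested. Two standard arguments bound the resulting loss. Hard thresholding shows that weight sorting loses at most the condition number $\kappa$ in excess risk, with no extra features. Doubling, as used for incremental optimization by Chrobak et al. [5] and Lin et al. [6], loses nothing with four times as many features.

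The closest earlier work is [5], which proves that four is the optimal deterministic size factor for incremental medians by a reduction to *online bidding*. We borrow that viewpoint and its classical recurrence. The golden ratio also arises in incremental maximization [7], for a different criterion. In sparse optimization, Axiotis and Sviridenko [8] compete with the best $k$ features using $O(\kappa k)$ features, and Lin, Mirrokni and Woodruff [9] study computational barriers to improving this. Those results concern a single $k$ and polynomial time. Our lower bounds come from nesting and hold with unlimited computation.

These works leave a question open: how much can be gained by replacing the ranking of [1] with the best possible one, if a constant factor $c$ more features may be kept? Our contributions are as follows. They concern worst-case excess risk at condition number $\kappa$.

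- We prove that sorting by Euclidean weight norm has the optimal order in $\kappa$ if and only if $c$ is below the golden ratio.
- We construct a ranking that loses at most $2(2\kappa)^{2/3}$ when $c$ equals the golden ratio. An explicit example shows that this order is optimal up to $c=1.68$.
- We show that an optimal exponent of $\kappa$ exists for every $c$, and determine it up to absolute constant factors for all $1\le c<4$.

Section 2 describes the model, and Section 3 defines the price of ranking. Section 4 presents the new ranking. Section 5 states the main theorem, and Section 6 concludes. Appendix A completes the proof of the main theorem.

### 1.1. Notations

We write $[K]=\{1,\dots,K\}$, and $\mathbf 1_A$ is the indicator vector of a set $A$. The $i$-th column of $\boldsymbol W$ is $\boldsymbol w_i$, and $\boldsymbol W_S$ consists of the columns indexed by $S$. The golden ratio is $\tau=(1+\sqrt5)/2$, so that $1+1/\tau=\tau$.

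## 2. Weighted Sums of Random Kitchen Sinks and Their Conditioning

Let $\boldsymbol\phi(\boldsymbol x)\in[-1,1]^K$ collect the distinct sampled features. For $J$ classes, the predictor is $\boldsymbol W\boldsymbol\phi(\boldsymbol x)$ with $\boldsymbol W\in\mathbb R^{J\times K}$. Let $L(\boldsymbol W)$ be a continuous objective, such as the risk or the regularized empirical risk, with minimizer $\boldsymbol W^\circ$.

**Definition 1 (Conditioning).** The problem is *$\kappa$-conditioned* if, for some $\mu>0$ and all $\boldsymbol W$,
$$\mu\|\boldsymbol W-\boldsymbol W^\circ\|_F^2\le L(\boldsymbol W)-L(\boldsymbol W^\circ)\le\kappa\mu\|\boldsymbol W-\boldsymbol W^\circ\|_F^2 .$$

For the squared-loss risk, $\kappa$ is the condition number of $\mathbb E[\boldsymbol\phi\boldsymbol\phi^T]$. For the ridge objective of [1] with squared loss, $N$ samples and penalty $(\lambda/N)\|\boldsymbol W\|_F^2$, one can always take $\kappa=1+NK/\lambda$.

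The *excess risk* of a feature set $S\subseteq[K]$ is
$$E(S):=\min\{L(\boldsymbol W):\boldsymbol w_i=\boldsymbol 0\text{ for }i\notin S\}-L(\boldsymbol W^\circ).$$
It does not increase when $S$ grows. Definition 1 gives
$$\mu\|\boldsymbol W^\circ_{S^c}\|_F^2\le E(S)\le\kappa\mu\|\boldsymbol W^\circ_{S^c}\|_F^2. \tag{1}$$

The following lemma lets us specify examples by a matrix and a vector.

**Lemma 1.** *Let $\boldsymbol\Sigma\succ0$ be $K\times K$, let $\boldsymbol w\ne\boldsymbol 0$, and let $J\ge2$. There is a squared-loss problem with $J$ equiprobable classes, deterministic one-hot labels and features in $[-1,1]$ that has the following properties. Its condition number is that of $\boldsymbol\Sigma$, its minimizer is $\boldsymbol W^\circ=\boldsymbol u\boldsymbol w^T$ with $\boldsymbol u\ne\boldsymbol 0$, and, up to a common positive factor,*
$$E(S)=\min_{\operatorname{supp}\boldsymbol w'\subseteq S}(\boldsymbol w-\boldsymbol w')^T\boldsymbol\Sigma(\boldsymbol w-\boldsymbol w'). \tag{2}$$

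*Proof.* Draw the class uniformly from $[J]$. Let $x_1$ be the class index, standardized to mean zero and variance one. Let $x_2,\dots,x_K$ be independent random signs, independent of the class.

Choose an orthogonal matrix $\boldsymbol O$ whose first column is parallel to $\boldsymbol\Sigma^{1/2}\boldsymbol w$. Set $\boldsymbol\phi(\boldsymbol x)=\beta\boldsymbol\Sigma^{1/2}\boldsymbol O\boldsymbol x$, with $\beta>0$ small enough that the features lie in $[-1,1]$. Then $\mathbb E[\boldsymbol\phi\boldsymbol\phi^T]=\beta^2\boldsymbol\Sigma$, and $\boldsymbol w^T\boldsymbol\phi$ is a nonzero multiple of $x_1$.

The least-squares predictor of the label $\boldsymbol y$ is $\mathbb E[\boldsymbol yx_1]\,x_1$, and $\mathbb E[\boldsymbol yx_1]\neq\boldsymbol 0$. Hence $\boldsymbol W^\circ=\boldsymbol u\boldsymbol w^T$. Minimizing row by row gives (2) with the factor $\beta^2\|\boldsymbol u\|_2^2$. ∎

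These problems arise from W-RKS when the feature parameter is uniform on $[K]$. With probability at least $1-\delta$, all $K$ features appear among $\lceil K\ln(K/\delta)\rceil$ draws, and repeated draws are discarded.

## 3. Feature Ranking as Sequentially Nested Model Selection

Let $E_k^*:=\min_{|S|\le k}E(S)$, which is the excess risk of $\mathcal F_k$. Given a ranking of $[K]$, let $S_k$ be the set of its first $\min\{k,K\}$ features.

**Definition 2 (Price of Ranking).** Let $c\ge1$. A ranking is *$(c,C)$-competitive* if
$$E(S_{\lfloor ck\rfloor})\le C\,E_k^*\qquad\text{for all }k\in[K].$$
We call $c$ the *stretch*. The *price of ranking* $\Gamma(\kappa,c)$ is the infimum of the numbers $C\ge1$ such that every $\kappa$-conditioned problem has a $(c,C)$-competitive ranking.

The ranking may depend on the problem in any way. We first evaluate the ranking of [1], which sorts the features by decreasing $\|\boldsymbol w_i^\circ\|_p$. The upper bound below is the standard thresholding argument, and the lower bound is the Kantorovich ratio.

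**Proposition 1 (Weight Sorting).** *For $p=2$, weight sorting is $(1,\kappa)$-competitive. For every $p$ and every fixed stretch, its worst-case factor is at least $(\kappa+1)^2/(4\kappa)$. Moreover,*
$$\frac{(\kappa+1)^2}{4\kappa}\le\Gamma(\kappa,1)\le\kappa .$$

*Proof.* For $p=2$, the set $S_k$ minimizes $\|\boldsymbol W^\circ_{S^c}\|_F$ over $|S|\le k$. Thus (1) gives the upper bound.

For the lower bounds, apply Lemma 1 with $K=n+1$ and
$$\boldsymbol w=\mathbf 1_{[n]}/\sqrt n,\qquad \boldsymbol z=(\boldsymbol w+\mathbf 1_{\{n+1\}})/\sqrt2,\qquad \boldsymbol\Sigma^{-1}=\boldsymbol I+(\kappa-1)\boldsymbol z\boldsymbol z^T.$$
A Schur complement in the invariant plane spanned by $\boldsymbol w$ and $\mathbf 1_{\{n+1\}}$ gives $E(\{n+1\})=2/(\kappa+1)$. For $S\subseteq[n]$, the bound $\boldsymbol\Sigma\succeq\boldsymbol I/\kappa$ gives
$$E(S)\ge\boldsymbol w^T\boldsymbol\Sigma\boldsymbol w-\kappa\|(\boldsymbol\Sigma\boldsymbol w)_S\|_2^2\ge\frac{\kappa+1}{2\kappa}-\frac{\kappa|S|}{n}.$$
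Weight sorting puts feature $n+1$ last. So does every $(1,C)$-competitive ranking, because $E_n^*=0$. Take $k=1$ and let $n\to\infty$. ∎

At stretch one, therefore, no ranking improves on weight sorting by more than a factor of four in the worst case. The next section shows that a larger stretch changes this.

## 4. Ranking at the Golden Ratio

We first discretize the best-subset risk curve. Put $n_1=1$ and $e_j=E^*_{n_j}$. While $e_j>0$, let $n_{j+1}$ be the least $k$ with $E_k^*<e_j/2$. This stops at some level $M$ with $e_M=0$.

Choose a set $B_j$ of size $n_j$ with $E(B_j)=e_j$. Its *core* is
$$T_j:=\bigcap_{i\ge j}B_i,\qquad t_j:=|T_j|.$$
The cores are nested, $T_j\subseteq B_j$, and $T_M=B_M$.

**Lemma 2.** *For every $j$, $E(T_j)\le2\kappa e_j$. A ranking with $E(S_{\lfloor cn_j\rfloor})\le De_j$ for all $j$ is $(c,2D)$-competitive.*

*Proof.* Since $T_j^c=\bigcup_{i\ge j}B_i^c$, applying (1) twice gives $E(T_j)\le\kappa\sum_{i\ge j}e_i\le2\kappa e_j$. The second claim holds because $E_k^*\ge e_j/2$ for $n_j\le k<n_{j+1}$, and $e_M=0$. ∎

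A ranking thus has two ways to lower its risk. It can add a core, which is less accurate but is part of every later $B_j$. It can also add a best subset, whose features outside the core may be wasted later.

Algorithm 1 balances these choices along a real time parameter $u$. Let $j(u)$ be the first level with $e_j<(2\kappa)^{-u/3}$. Write $B(u),T(u),n(u),t(u)$ for the objects of that level. All are right-continuous step functions of $u$. The algorithm appends features to a list $U$ and maintains a bound $v$ on the waste.

---

**Algorithm 1: Golden-ratio ranking**

Start with $U=\emptyset$, $v=0$, and a time $r$ with $j(r)=1$. Repeat the following round.

1. Let $s\ge r$ be the first time with $v+t(s+2)>\tau n(s)$, or $s=\infty$ if there is none.
2. At each time $u\in[r,s)$, add $T(u+1)$. If $s=\infty$, stop.
3. Put $b=\tau n(s)-v$ and $\omega=n(s)-t(s)$. Use the first case that applies.
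   - (i) If $s=r$ or $t(s+1)+\omega\le b$, add $B(s)$ at time $s$.
   - (ii) If $n(s+1)\le b$, add $B(s+1)$ at time $s$.
   - (iii) Otherwise, add $T(u+1)$ at each time $u\in[s,s+1)$, and add $B(s)$ at time $s+1$.
4. Set $r\leftarrow s+2$ and $v\leftarrow v+\omega$.

**Output:** the features in the order of their first addition, followed by the remaining features.

---

**Proposition 2.** *On a $\kappa$-conditioned problem, Algorithm 1 produces a $(\tau,\,2(2\kappa)^{2/3})$-competitive ranking.*

*Proof.* Let $U(u)$ be the set of features added up to time $u$. We show that $|U(u)|\le\tau n(u)$ at all times, and that every round starts with
$$|U\setminus T(r)|\le v,\qquad \tau v\le t(r). \tag{3}$$
Both inequalities in (3) hold initially. During Step 2, $|U(u)|\le v+t(u+1)\le\tau n(u)$ by the choice of $s$.

Suppose that $s<\infty$. Since $t(s)\ge\tau v=v+v/\tau$,
$$v+\omega\le n(s)-v/\tau=b/\tau. \tag{4}$$

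- In case (i) with $s=r$, the new size is at most $v+n(s)\le\tau n(s)$, by (3). In case (i) with $s>r$, it is at most $v+t(s+1)+\omega\le\tau n(s)$.
- In case (ii), the new size is at most $v+n(s+1)\le\tau n(s)$. Case (i) failed, so the number of features added outside $T(s+1)$ is at most $b-t(s+1)<\omega$.
- In case (iii) we have $s>r$, so the minimality of $s$ gives $t(u)\le b$ for all $u<s+2$. Before time $s+1$, the size is therefore at most $v+b=\tau n(s)$. At time $s+1$ it is at most $v+b+\omega\le\tau b<\tau n(s+1)$, by (4).

In each case, the round adds at most $\omega$ features outside $T(s+2)$. Also, $\tau(v+\omega)\le b<t(s+2)$. Hence (3) holds in the next round. Each round advances time by at least two. Once $j(r)=M$, (3) forces $s=\infty$, so the algorithm stops.

At every time $u$, the set $U(u)$ contains either $T(u+1)$ or some $B(u')$ with $u'\ge u-2$. By Lemma 2, both alternatives give
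$$E(U(u))\le(2\kappa)^{2/3}(2\kappa)^{-u/3}.$$
Among the times with $j(u)=j$, let $(2\kappa)^{-u/3}$ decrease to $e_j$. This yields $E(S_{\lfloor\tau n_j\rfloor})\le(2\kappa)^{2/3}e_j$, and Lemma 2 finishes the proof. ∎

## 5. Theoretical Analysis of the Price of Ranking

Our main result shows that neither the stretch nor the exponent in Proposition 2 can be lowered. It also describes the rest of the trade-off.

**Theorem 1.** *For every $c\ge1$, the limit*
$$\gamma(c):=\lim_{\kappa\to\infty}\frac{\ln\Gamma(\kappa,c)}{\ln\kappa}$$
*exists, and the following statements hold.*

*(a) If $1\le c<\tau$, then $\Gamma(\kappa,c)=\Theta(\kappa)$, with constants depending on $c$.*

*(b) If $c\ge\tau$, then $\Gamma(\kappa,c)\le2(2\kappa)^{2/3}$. If $\tau\le c\le1.68$, then $\Gamma(\kappa,c)=\Theta(\kappa^{2/3})$.*

*(c) There are absolute constants $a_1,a_2>0$ such that, for $0<\varepsilon\le3$,*
$$a_1\frac{\varepsilon}{\ln(4/\varepsilon)}\le\gamma(4-\varepsilon)\le a_2\frac{\varepsilon}{\ln(4/\varepsilon)}.$$

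*(d) If $c\ge4$, then $\Gamma(\kappa,c)=1$.*

*The same statements hold, with the same $\gamma$, when the problems are restricted to squared-loss classification with any fixed number $J\ge2$ of classes.*

*Proof.* See Appendix A. ∎

Part (d) is the doubling argument of [5, 6] and is included for completeness. The table compares the theorem with Proposition 1.

| Stretch $c$ | Weight sorting ($p=2$) | Best ranking |
|---|---|---|
| $1\le c<\tau$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| $\tau\le c\le1.68$ | $\Theta(\kappa)$ | $\Theta(\kappa^{2/3})$ |
| $c=4-\varepsilon$ | $\Theta(\kappa)$ | $\kappa^{\Theta(\varepsilon/\ln(4/\varepsilon))}$ as $\kappa\to\infty$ |
| $c\ge4$ | $\Theta(\kappa)$ | $1$ |

The lower bounds apply to any single nested sequence that must serve every feature budget, even when the data distribution is known. They do not restrict methods that choose a fresh subset for each budget or filter a prefix afterwards, as the Fisher-test stage of [1] does.

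## 6. Conclusion

We measured the worst-case cost, in excess risk, of replacing best subsets by the prefixes of one ranking. Sorting by Euclidean weight norm has the optimal dependence on the condition number exactly when the stretch is below the golden ratio. At that point the optimal exponent jumps from $1$ to $2/3$, and it reaches zero only at stretch four.

For $1.68<c<4$, we have determined the exponent only up to absolute constant factors. Its exact value remains open, as do the corresponding questions for polynomial-time rankings and for the zero-one loss.

## Appendix A. Proof of Theorem 1

Lemmas 3 and 4 reduce the exponent to a combinatorial question. Proposition 3 then supplies the lower bounds, and Proposition 4 supplies the upper bound near stretch four.

**Definition 3 (Ladder).** A *ladder* consists of real numbers $\rho_1<\dots<\rho_M$, finite sets $T_1\subseteq\dots\subseteq T_M$, and finite sets $P_1,\dots,P_M$ that are disjoint from each other and from $T_M$. We write $B_j=T_j\cup P_j$, $t_j=|T_j|$ and $n_j=|B_j|$, and require $1\le n_1\le\dots\le n_M$.

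Fix $g\in(0,1]$. A set *serves* level $i$ if it contains some $B_j$ with $\rho_j>\rho_i-g$, or some $T_j$ with $\rho_j-1>\rho_i-g$. The ladder is *$g$-hard at stretch $c$* if no ordering of its elements serves every level $i$ with its first $\lfloor cn_i\rfloor$ elements.

**Lemma 3.** *If some ladder is $g$-hard at stretch $c$, then $\Gamma(\kappa,c)=\Omega(\kappa^g)$. The constant depends only on the ladder and $c$, and the bound is witnessed by problems from Lemma 1.*

*Proof.* Shift the levels so that $\rho_1=1$, and put $\rho_0=0$ and $T_0=\emptyset$. Let $A_a=T_{a+1}\setminus T_a$ for $0\le a<M$. Add a new block $A_M$ of $\lfloor cn_M\rfloor+1$ elements, and let $K$ be the total number of elements. For $\kappa\ge1+MK$, put $\eta=\sqrt{MK/(\kappa-1)}\le1$ and define
$$\boldsymbol w=\sum_{a=0}^M\eta^{\rho_a}\mathbf 1_{A_a},\qquad \boldsymbol z_j=\mathbf 1_{P_j}+\sum_{a=j}^M\eta^{\rho_a-\rho_j}\mathbf 1_{A_a},\qquad \boldsymbol\Sigma^{-1}=\eta^2\boldsymbol I+\sum_{j=1}^M\boldsymbol z_j\boldsymbol z_j^T .$$
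The condition number is at most $1+MK/\eta^2=\kappa$.

The vector $\boldsymbol w-\eta^{\rho_j}\boldsymbol z_j$ is supported on $B_j$. Also $\boldsymbol z_j^T\boldsymbol\Sigma\boldsymbol z_j\le1$, because $\boldsymbol\Sigma^{-1}\succeq\boldsymbol z_j\boldsymbol z_j^T$. Thus (2) gives
$$E^*_{n_j}\le\eta^{2\rho_j}. \tag{5}$$

Now let $|S|\le cn_M$. Let $a$ be the least index with $A_a\not\subseteq S$, so that $T_a\subseteq S$. Let $b$ be the largest index with $B_b\subseteq S$, or $0$ if there is none. Then $b\le a$. Choose $x\in A_a\setminus S$, and choose $p_j\in P_j\setminus S$ for $b<j\le a$. The vector
$$\boldsymbol h=\mathbf 1_{\{x\}}-\sum_{j=b+1}^a\eta^{\rho_a-\rho_j}\mathbf 1_{\{p_j\}}$$
vanishes on $S$ and satisfies $\boldsymbol h^T\boldsymbol w=\eta^{\rho_a}$. Its inner product with $\boldsymbol z_j$ is $0$ for $j>b$ and $\eta^{\rho_a-\rho_j}$ for $j\le b$. Hence
$$\boldsymbol h^T\boldsymbol\Sigma^{-1}\boldsymbol h\le(M+1)\eta^2+M\eta^{2(\rho_a-\rho_b)}.$$
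The Cauchy–Schwarz inequality in (2) now gives
$$E(S)\ge\frac{(\boldsymbol h^T\boldsymbol w)^2}{\boldsymbol h^T\boldsymbol\Sigma^{-1}\boldsymbol h}\ge\frac{\eta^{2\max\{\rho_a-1,\ \rho_b\}}}{2M+1}. \tag{6}$$

Take any ranking. Deleting $A_M$ from it only moves the other elements forward. By hardness, some prefix $S=S_{\lfloor cn_i\rfloor}$ therefore fails to serve level $i$. Then $\max\{\rho_a-1,\rho_b\}\le\rho_i-g$, which also covers the index $0$ since $\rho_0\le\rho_i-1$. By (5) and (6),
$$E(S)\ge\frac{\eta^{-2g}}{2M+1}\,E^*_{n_i}.$$
Since $\eta^{-2}=(\kappa-1)/(MK)$, the claim follows. ∎

**Lemma 4.** *If no ladder is $g$-hard at stretch $c$, then $\Gamma(\kappa,c)\le2(2\kappa)^g$.*

*Proof.* Take the levels of Section 4 for a given problem. If $M=1$, rank $B_1$ first. Otherwise, form a ladder with the same cores and with $P_j$ a fresh copy of $B_j\setminus T_j$. Use $\rho_j=-\log_{2\kappa}e_j$ for $j<M$, and $\rho_M=\rho_{M-1}+1$.

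Take an ordering that serves every level within its budget. Replace copies by the original features, delete repetitions, and append any missing features. For $i<M$, Lemma 2 gives $E(S_{\lfloor cn_i\rfloor})\le(2\kappa)^ge_i$. Level $M$ can only be served by $T_M=B_M$, whose excess risk is zero. The second part of Lemma 2 finishes the proof. ∎

**Proposition 3.** *There is a $g$-hard ladder at stretch $c$ in each of the following cases:*

*(i) $1\le c<\tau$ and $g=1$;*

*(ii) $c=1.68$ and $g=2/3$;*

*(iii) $c=4-\varepsilon\in[1,4)$ and $g=1/m$, for an integer $m=O(\varepsilon^{-1}\ln(4/\varepsilon))$.*

*Proof.* In each case, suppose that an ordering serves every level within its budget.

(i) Since $c(c-1)<1$, there are positive integers with $cn_1<n_2$ and $cn_2<n_1+n_2$. Take $(\rho_1,\rho_2)=(0,1)$ and $(t_1,t_2)=(0,n_2)$. Level 1 forces $B_1$, because $B_2$ is too large. Level 2 forces the disjoint set $B_2$. Together they exceed the budget $cn_2$.

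(ii) Take the following ladder. The last column lists the sets that serve each level.

| $j$ | $\rho_j$ | $t_j$ | $\lvert P_j\rvert$ | $n_j$ | $\lfloor cn_j\rfloor$ | Served by |
|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 10 | 10 | 16 | $T_3,B_1,B_2,B_3,B_4$ |
| 2 | 1/3 | 0 | 17 | 17 | 28 | $B_1,B_2,B_3,B_4$ |
| 3 | 2/3 | 12 | 17 | 29 | 48 | $B_2,B_3,B_4$ |
| 4 | 4/3 | 39 | 0 | 39 | 65 | $B_4$ |

The first 16 elements contain $B_1$ or $T_3$, and the first 28 contain $B_1$ or $B_2$. Since $|T_3\cup B_2|=29$, the first 28 contain $B_1$. Since $|B_1\cup B_4|=49$, the first 48 contain $P_2$ or $P_3$. The first 65 must also contain $B_4$. This takes $10+17+39=66$ elements, a contradiction.

(iii) Choose a rational $a\in[1+\varepsilon/10,\,1+\varepsilon/8]$. Put $m=\lceil\ln(32/\varepsilon)/\ln a\rceil$ and $q=4a^{-m}\le\varepsilon/8$. Then $c':=ca/(1-q)<4$. Take $\rho_j=j/m$, $n_j=n_0a^j$ and $t_j=qn_j$ for $j\in[M]$, where $n_0$ clears all denominators.

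Since $t_{i+m}=4n_i>cn_i$ whenever $i+m\le M$, level $i$ must be served by some $B_j$ with $j\ge i$. Let $B_{j_0}$ serve level 1 within its budget. As long as $j_l<M$, let $B_{j_{l+1}}$ serve level $j_l+1$ within its budget.

Put $s_l=n_{j_0}+\dots+n_{j_l}$. The sets $P_j$ are disjoint, so $(1-q)s_{l+1}\le ca\,n_{j_l}$. The ratios $u_l=s_l/s_{l-1}>1$ therefore satisfy $u_1\le c'$ and
$$u_{l+1}\le c'(1-1/u_l)\le(c'/4)\,u_l .$$
This bounds the number of steps independently of $M$. But $n_{j_0}\le4n_1$ and $n_{j_{l+1}}\le4a\,n_{j_l}$, so a bounded number of steps cannot reach $M$ when $M$ is large. ∎

The next result concerns online bidding in which part of each bid is refunded.

**Proposition 4.** *There are absolute constants $a_0,\varepsilon_0>0$ with the following property. Let $c=4-\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, and let $m$ be an integer with $1\le m\le a_0\varepsilon^{-1}\ln(1/\varepsilon)$. Suppose that $1=n_1<\dots<n_M$, that $0\le t_j\le n_j$, and that $t_{j+m}\ge n_j$ whenever $j+m\le M$. Then there are indices $0=j_0<j_1<\dots<j_d=M$ with*
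$$n_{j_l}+\sum_{i=1}^{l-1}(n_{j_i}-t_{j_i})\le c\,n_{j_{l-1}+1}\qquad(1\le l\le d). \tag{7}$$

*Proof.* Write $c=4\cos^2\alpha$, so that $\alpha=\Theta(\sqrt\varepsilon)$. Throughout, $\alpha$ is sufficiently small and all implied constants are absolute.

Call an increasing sequence starting at $j_0=0$ *admissible* if it satisfies (7). Its *waste* is the sum of $n_j-t_j$ over its terms, where $n_0=t_0=0$. Suppose that no admissible sequence ends at $M$. We will show that $m=\Omega(\alpha^{-2}\ln(1/\alpha))$, which is a contradiction when $a_0$ is small.

For $s\ge0$, define
$$H(s):=c\max\{n_{j+1}:\text{an admissible sequence of waste at most }s\text{ ends at }j\}.$$
This is a positive, nondecreasing, right-continuous step function with finitely many values.

Let $0\le s'\le s\le H(s')$, and let $j\ge0$ be the largest index with $n_j\le s-s'$. We claim that
$$j<M\quad\text{and}\quad H(s)\ge H(s-t_j)\ge c\,n_{j+1}>c(s-s'). \tag{8}$$
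Indeed, take a sequence attaining $H(s')$. If it ends at $j$ or later, (8) follows from $s-t_j\ge s'$. Otherwise, appending $j$ gives an admissible sequence of waste at most $s-t_j$.

*Step 1: $H(s)$ is close to $2s$ on a long interval.* Let $s_0$ be the supremum of the numbers $s$ with $H(s)\ge(2+4\alpha)s$. It is positive and finite. By monotonicity, $H(s_0)\ge(2+4\alpha)s_0$. Moreover,
$$H(s)<(2+4\alpha)s\qquad\text{for }s>s_0. \tag{9}$$
For $\beta\in[0,2]$, put
$$s_i(\beta)=s_0(2\cos\alpha)^i(\cos i\alpha+\beta\sin i\alpha).$$
These numbers satisfy $s_{i+1}=c(s_i-s_{i-1})$ and $s_1\le H(s_0)$. For $i\alpha\le\pi/3$,
$$\frac{s_{i+1}}{s_i}\ge2\cos\alpha\,\frac{\cos(i+1)\alpha}{\cos i\alpha}\ge2-4\alpha .$$
Induction with (8) gives $H(s_i)\ge s_{i+1}\ge(2-4\alpha)s_i$ in this range.

If also $i\alpha\ge\pi/6$, then $s_i(2)\ge2s_i(0)\ge s_{i+1}(0)$. As $i$ and $\beta$ vary, the points $s_i(\beta)$ therefore cover an interval $[s_-,s_+]$ with $s_->s_0$ and $\ln(s_+/s_-)=\Theta(1/\alpha)$. Together with (9), this gives
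$$H(s)=(2+O(\alpha))s\qquad\text{on }[s_-,s_+]. \tag{10}$$

*Step 2: the sizes $n_j$ are sparse there.* For $s\in[3s_-,s_+]$, define
$$p(s)=\min\{s'\ge0:H(s')\ge s\},\qquad x(s)=s-p(s).$$
By (10), both equal $(1/2+O(\alpha))s$. The function $x$ has slope one between finitely many downward jumps. It therefore takes every value in $I:=[2s_-,s_+/3]$.

If $n_j\in I$, choose $s$ with $x(s)=n_j$. Since $s-t_j\ge p(s)>s_0$, (8) and (9) give
$$(2+4\alpha)(s-t_j)>c\,x(s)=(2+O(\alpha))s.$$
Thus $t_j=O(\alpha)n_j$. When $j>m$, it follows that $n_{j-m}\le t_j<\sqrt\alpha\,n_j$.

Consequently, a subinterval of $I$ of logarithmic length $\Lambda:=\frac12\ln(1/\alpha)$ contains at most $m$ sizes. Let $\ell=\Theta(1/\alpha)$ be the logarithmic length of $I$. The sizes cut $I$ into
$$Z=O(m\ell/\Lambda) \tag{11}$$
pieces.

*Step 3: the gaps between sizes are small on average.* Let $\nu(x)$ be the smallest size exceeding $x$, and put $G(x)=1-x/\nu(x)$. By (8), $\nu(x(s))$ exists and $H(s)\ge c\,\nu(x(s))$. On $[3s_-,s_+]$, consider the continuous function
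$$\Phi(s)=\int_0^s\frac{du}{\max\{s,H(u)\}}=\frac{p(s)}s+\int_{p(s)}^s\frac{du}{H(u)} .$$
By (10), $\Phi(s)=\frac12+\frac12\ln2+O(\alpha)$.

Put $X=x(s)/s=\frac12+O(\alpha)$. Outside finitely many points,
$$s\Phi'(s)=\frac s{H(s)}-\frac{p(s)}s\le\frac{1-G(x(s))}{cX}-1+X\le O(\alpha^2)-\frac{G(x(s))}3 .$$
The last inequality uses $c=4-O(\alpha^2)$ and the identity $\frac1{4X}-1+X=\frac{(1-2X)^2}{4X}$.

Integrating against $ds/s$ gives $\int G(x(s))\,ds/s=O(\alpha)$. The function $x(s)$ has slope one, covers $I$, and is at least $s/3$. A change of variables therefore yields
$$\int_I G(x)\,\frac{dx}x=O(\alpha). \tag{12}$$

A piece of logarithmic length $u$ contributes at least $\psi(u)=u-1+e^{-u}$ to this integral. The function $\psi$ is convex, and $\psi(u)\ge u\min\{1,u\}/3$. By Jensen's inequality, the integral is at least
$$Z\,\psi(\ell/Z)\ge\frac\ell3\min\{1,\ell/Z\}.$$
Combining this with (11) and (12) gives $\min\{1,\Lambda/m\}=O(\alpha^2)$. Hence $m=\Omega(\Lambda/\alpha^2)$, as required. ∎

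We now complete the proof of Theorem 1.

*Existence of the limit.* Let $\gamma^*$ be the supremum of the $g\in(0,1]$ for which a $g$-hard ladder exists at stretch $c$, with $\gamma^*=0$ if there is none. Lemma 3 and $\Gamma\ge1$ show that the lower limit is at least $\gamma^*$. The upper limit is at most $\gamma^*$ by Lemma 4 when $\gamma^*<1$, and by Proposition 1 when $\gamma^*=1$.

*Parts (a) and (b).* The price $\Gamma$ is nonincreasing in $c$. The upper bounds follow from Propositions 1 and 2. The lower bounds follow from Lemma 3 and Proposition 3(i) and (ii).

*Part (c).* The lower bound follows from Lemma 3 and Proposition 3(iii). Since $\gamma\le1$, it suffices to prove the upper bound for small $\varepsilon$. Put $m=\lfloor a_0\varepsilon^{-1}\ln(1/\varepsilon)\rfloor$ and $D=(2\kappa)^{1/m}$.

Thin out the levels of Section 4 as follows. Keep level 1. After each kept level $j$ with $e_j>0$, keep the first level whose excess risk is below $e_j/D$. Renumber the kept levels without changing their sets. By Lemma 2,
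$$E(T_{j+m})\le2\kappa e_{j+m}<e_j=E^*_{n_j},$$
so $t_{j+m}>n_j$. Hence Proposition 4 applies.

Rank the features of $B_{j_1},B_{j_2},\dots$ in this order. The earlier cores lie in $B_{j_l}$, so the left side of (7) bounds the size of $B_{j_1}\cup\dots\cup B_{j_l}$. Thus $E(S_{\lfloor cn_j\rfloor})\le e_j$ at every kept level. Each discarded level has a larger size than the preceding kept level $j$, and has excess risk at least $e_j/D$. Lemma 2 gives $\Gamma(\kappa,c)\le2(2\kappa)^{1/m}$.

*Part (d).* List best subsets of sizes $1,2,4,\dots$, capped at $K$. For a given $k$, choose $i$ with $k\le2^i<2k$. The best subset of size $\min\{2^i,K\}$ is complete within the first $2^{i+1}-1<4k$ positions.

All lower bounds use problems from Lemma 1, which exist for every $J\ge2$. This proves the last assertion of the theorem. ∎
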